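\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Iso}{\operatorname{Iso}}
\newcommand{\up}{^{\uparrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Two--Sample Test for the Connectivity of Stochastic Block Models with Recovered Communities: A Sharp Computational Exponent under a Lattice Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two stochastic block models differ, one would like to know whether the connection probabilities have changed or only the memberships. Communities have no names, so this asks whether two noisily observed $K\times K$ matrices are equal up to a permutation. Suppose that the two networks are independent, their partitions are known or exactly recoverable, every community contains at least $m\ge4$ of the $n$ nodes, and the edge probabilities are at most $\rho$, where $m^2\rho\ge\log n$. The noise level of an entry is then $\sigma=\sqrt\rho/m$. In this article, we give a polynomial-time rounding procedure that reduces the noisy problem to one exact instance of graph isomorphism. The resulting test runs in quasi-polynomial time and detects every maximum entry-wise deviation above $CK\sigma\log^4n$. It needs no spectral or randomness condition on the matrices. The exponent of $K$ is sharp if the closest vector problem cannot be approximated within polynomial factors in quasi-polynomial time. Under that assumption, for $n$ polynomial in $K$ and any fixed $\eta>0$, no quasi-polynomial test detects all deviations of size $\min\{K^{1-\eta}\sigma,\rho/20\}$, although exhaustive search detects deviations of order $\sigma\sqrt{\log n}$. The test and the hardness result extend to the Poisson degree-corrected model.

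\noindent\textbf{Keywords:} Closest vector problem; Graph isomorphism; Network data; Stochastic block model; Two-sample test
\end{abstract}

\section{Introduction}

The stochastic block model of Holland et al. (1983) describes a network on the nodes $[n]=\{1,\ldots,n\}$ by a community label $g:[n]\to[K]$ and a symmetric probability matrix $B\in[0,1]^{K\times K}$. Distinct nodes $i$ and $j$ are joined independently with probability $B_{g(i)g(j)}$. Two such networks can differ because nodes have moved between communities, or because the communities interact in a new way.

Several tests decide whether there is any difference, see, e.g., Ghoshdastidar et al. (2020) and Jin et al. (2024). Fu et al. (2022) proposed one based on the maximum entry-wise deviation. They assumed strongly consistent label estimators and allowed $K$ to grow almost linearly in $n$. They pointed out that an identifiability problem arises when both $g$ and $B$ may vary, and they left open how to tell a change in $g$ from a change in $B$. Changes of membership have been studied by Gangrade et al. (2018) and Brahma et al. (2026), and under strong consistency the two partitions can simply be compared. The difficulty lies with $B$. If memberships may change arbitrarily, nothing indicates which community of one network corresponds to which community of the other.

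Nguen et al. (2024) met the same difficulty for networks without node correspondence and called it the noisy graph isomorphism problem. Theirs is the closest earlier work. They solved the problem by a spectral method when $B$ is friendly, in a sense adapted from Aflalo et al. (2015): the eigenvalues are separated, and no eigenvector is nearly orthogonal to the all-ones vector. Such a matrix has no nontrivial symmetry. Ding et al. (2021) obtained efficient matching algorithms when the underlying matrix is random. For arbitrary matrices, exact isomorphism can be decided in quasi-polynomial time (Babai, 2016), whereas finding a best approximate matching is NP-hard (Grohe et al., 2018). These results do not say how much \emph{random} noise can be tolerated for an \emph{arbitrary} matrix, which is what a test valid for all block models requires.

In this article, we determine the exponent of $K$ in the answer, with a lower bound that is conditional on a lattice assumption. Let $X$ and $Y$ be independent adjacency matrices from models $(g_x,B_x)$ and $(g_y,B_y)$, each with $K\ge2$ communities. The maximum entry-wise deviation up to relabeling is
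\[
d(B_x,B_y)=\min_{\pi}\max_{u,v\in[K]}\bigl|B^x_{uv}-B^y_{\pi(u)\pi(v)}\bigr|,
\]
where $\pi$ runs over the permutations of $[K]$. With no relation assumed between $g_x$ and $g_y$, we consider
\begin{equation}\label{eq:problem}
H_0:\ d(B_x,B_y)=0\qquad\text{vs.}\qquad H_1:\ d(B_x,B_y)\ge\delta .
\end{equation}
Suppose that the partitions are known or exactly recoverable, all communities have at least $m\ge4$ nodes, and all probabilities are at most $\rho$, with $m^2\rho\ge\log n$. Put $\sigma=\sqrt\rho/m$.

A search through all $K!$ permutations solves \eqref{eq:problem} for $\delta$ of order $\sigma\sqrt{\log n}$. To avoid the search, one can merge estimated entries that lie within the noise level of one another and then apply an exact isomorphism algorithm. However, about $K^2$ entries may merge in one chain, so this only guarantees detection at deviations of about $K^2\sigma$. Our main result is a rounding procedure that achieves $K\sigma$, up to logarithmic factors, for every pair of matrices. It first moves each column so that almost all of its noise disappears. It then uses the independence of the columns to group the rows accurately, and rounds the entries within each group.

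We also show, for $n$ polynomial in $K$ and $\delta\le\rho/20$, that every valid test solves graph isomorphism, and that a valid test at $\delta\le K^{1-\eta}\sigma$ approximates the closest vector problem within a polynomial factor. For dense models with communities of equal size, it follows under the lattice assumption that changes of a small constant size can be detected in quasi-polynomial time up to about $K=\sqrt n$, and not polynomially beyond. This barrier is present even when the true labels are supplied.

Section \ref{method} presents the test, its size and power, and the lower bounds. Section \ref{extend} treats the degree-corrected model, and Section \ref{discuss} discusses limitations. The proofs are in the Appendix. The article is theoretical and reports no numerical experiments.

\section{A NEW TWO-SAMPLE TEST FOR THE PROBABILITY MATRIX}\label{method}

Throughout, $C,C_0,C_1,\ldots$ are absolute constants and $t=3\log n$. Quasi-polynomial time means time $\exp\{(\log N)^{O(1)}\}$ on inputs of length $N$. For $a\in\bbR^K$, let $a\up$ be its nondecreasing rearrangement. For $c\ge0$ and $p\in\{1,2\}$, let
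\[
[a]_{c,p}=\Bigl(\sum_{i=1}^K(|a_i|-c)_+^p\Bigr)^{1/p}
\]
be the $\ell_p$ distance from $a$ to $[-c,c]^K$. Let $\Iso$ be the Euclidean projection onto the nondecreasing vectors. Set
\[
L=\lceil\tfrac12\log_2K\rceil,\qquad\Lambda=\log(2K),\qquad\lambda=8L+8+2\Lambda .
\]

We first describe the rounding procedure. Its input consists of a noise bound $\nu>0$ and three noisy copies $\widehat B^{s,0},\widehat B^{s,1},\widehat B^{s,2}$ of $B_s$ for each $s\in\{x,y\}$.

\medskip
1. \emph{Smoothing.} Add an independent uniform variable on $[-2\nu,2\nu]$ to every entry of $\widehat B^{s,k}$, and divide by $3\nu$. Call the result $A^{s,k}$.

2. \emph{Columns.} Let $z_1,\ldots,z_{2K}$ be the sorted columns of $A^{x,0}$ and $A^{y,0}$. For $y\in\bbR^K$, $w\in[2K]$ and $0\le l\le L$, put
\[
h_w(y)=[y-z_w]_{2,2},\qquad r_l=2^{L-l},\qquad
p_{lw}(y)=\frac{e^{-h_w(y)/r_l}}{\sum_{w'}e^{-h_{w'}(y)/r_l}} .
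\]
Let $\Pi_{lw}$ be the Euclidean projection onto $z_w+[-4l,4l]^K$, and define
\[
D_0(y)=\sum_wp_{0w}(y)z_w,\qquad
D_l(y)=\sum_wp_{lw}(y)\,\Pi_{lw}\bigl(D_{l-1}(y)\bigr)\quad(1\le l\le L),
\]
\[
T(y)=\Iso\bigl(D_L(y)-\lambda(1,2,\ldots,K)\bigr).
\]
For $a\in\bbR^K$, put $\Phi(a)_i=T(a\up)_r$, where $r$ is the rank of $a_i$ in $a$. For $k=1,2$, apply $\Phi$ to every column of $A^{s,k}$, and call the result $U^{s,k}$.

3. \emph{Rows.} For $i=(s,u)\in\mathcal I=\{x,y\}\times[K]$, let $S_i$ and $R_i$ be the $u$th rows of $U^{s,1}$ and $U^{s,2}$. Define
\[
H(k,i)=[R_i\up-S_k\up]_{\lambda,1},\qquad
\omega(i,j)=\max_{k\in\mathcal I}|H(k,i)-H(k,j)|,
\]
\[
\kappa_i=3\sqrt t\,\|R_i-S_i\|_2+6\lambda t .
\]
Join $i$ and $j$ if $\omega(i,j)\le\min(\kappa_i,\kappa_j)$, and find the connected components of this graph.

4. \emph{Colors.} For each component, pool the entries of its rows $R_i$, sort them, and cut the list wherever two consecutive values differ by more than $\lambda$. Give each piece of each component its own color. Replacing the entries of $U^{x,2}$ and $U^{y,2}$ by their colors yields matrices $\Gamma^x$ and $\Gamma^y$.
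\medskip

The principle is as follows. A column of $A^{s,k}$ has total variance of order $K$. Step 2 moves its entries by $O(K\log K)$ and reduces its total variance to $O(\log^4K)$. An average row of $U^{s,k}$ therefore also has total variance $O(\log^4K)$, and its entries are independent. Hence $H(k,i)$, although it is a sum of $K$ terms, fluctuates by only a power of $\log n$ for an average row. A component in Step 3 accumulates at most $2K$ such errors.

Several ingredients come from other subjects. Rounding independent estimates to a common value is the basic device of replicable learning (Impagliazzo et al., 2022). Sorted rows play the role of the degree profiles of Ding et al. (2021). The multi-scale averaging is in the spirit of Whitney-type Lipschitz extension, see Lee \& Naor (2005). Sorting, subtracting a monotone sequence and projecting is how the proximal map of SLOPE is computed (Bogdan et al., 2015).

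The next theorem is our main result. It does not depend on the block model.

\begin{theorem}\label{thm:round}
Let $2\le K\le n$, and let $B_x,B_y$ be arbitrary real $K\times K$ matrices. Suppose that the $6K^2$ variables $\widehat B^{s,k}_{uv}$ are independent, that the law of $\widehat B^{s,k}_{uv}$ depends only on the value $B^s_{uv}$, and that
$\bbP\{|\widehat B^{s,k}_{uv}-B^s_{uv}|>\nu\}\le2n^{-3}$.
Then Steps 1--4 run in polynomial time and have the following properties.

(i) With probability at least $1-22/n$, for all $s,s',u,v,u',v'$,
\[
\Gamma^s_{uv}=\Gamma^{s'}_{u'v'}\quad\text{implies}\quad|B^s_{uv}-B^{s'}_{u'v'}|\le C\nu K\log^{7/2}n .
\]

(ii) If $\pi$ is a permutation with $B^x_{uv}=B^y_{\pi(u)\pi(v)}$ for all $u,v$, then, with probability at least $1-22/n$, $\Gamma^x_{uv}=\Gamma^y_{\pi(u)\pi(v)}$ for all $u,v$.
\end{theorem}

\subsection{The Size and the Power}

To apply Theorem \ref{thm:round} to networks, we make two assumptions.

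\begin{assumption}
There are known numbers $\rho\in(0,1]$ and $m\ge4$, with $m^2\rho\ge\log n$, such that all entries of $B_x$ and $B_y$ are at most $\rho$ and every community of either network has at least $m$ nodes.
\end{assumption}

\begin{assumption}
Estimators of the two partitions are available, and both are exactly correct with probability at least $1-\epsilon_n$.
\end{assumption}

Assumption 1 permits sparse networks and unequal communities. Assumption 2 with $\epsilon_n\to0$ is the strong consistency condition of Fu et al. (2022). It does not provide a correspondence between the two sets of communities.

The test is carried out as follows. Number the estimated communities of each network in the order of their smallest nodes, and reject $H_0$ if their number or sizes contradict the model. Otherwise, put
\[
M=\lfloor m(m-1)/12\rfloor,\qquad\nu=\sqrt{2\rho t/M}+t/M .
\]
From each block $\{u,v\}$, select six disjoint sets of $M$ node pairs by a fixed rule. Use their edge densities as $\widehat B^{s,k}_{uv}$ and $\widehat B^{s,k}_{vu}$, $k=0,1,2$; for $u=v$, only three sets are used. Run Steps 1--4, and apply the rule
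\begin{equation}\label{eq:rule}
\text{Reject }H_0\text{ if no permutation }\pi\text{ satisfies }\Gamma^x_{uv}=\Gamma^y_{\pi(u)\pi(v)}\text{ for all }u,v .
\end{equation}
Isomorphism of colored matrices reduces to graph isomorphism in polynomial time (Miller, 1979), and graph isomorphism can be decided in quasi-polynomial time (Babai, 2016). Thus, given the estimated partitions, the test takes time $n^{O(1)}+\exp\{(\log K)^{O(1)}\}$.

\begin{theorem}\label{thm:test}
Suppose that Assumptions 1 and 2 hold. Under $H_0$, the test rejects with probability at most $22/n+\epsilon_n$. If
\[
d(B_x,B_y)\ge C_1K\sigma\log^4n,
\]
it rejects with probability at least $1-22/n-\epsilon_n$.
\end{theorem}

When the test accepts, the permutation in \eqref{eq:rule} also matches the communities. On the event in Theorem \ref{thm:round}(i), it aligns the true matrices to within $C_1K\sigma\log^4n$ in every entry.

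\subsection{The Optimality of the Separation}

In this subsection, $K\to\infty$ and $n=Km$. The numbers $m$, $\rho$ and $\delta>0$ are functions of $K$, and $m$ and $\rho$ satisfy the inequalities in Assumption 1. The true labels are given to the test. Its \emph{risk} is the sum of its largest Type I and Type II error probabilities for \eqref{eq:problem}, over the models satisfying Assumption 1. We first record the limit without computational constraints, which follows from standard arguments.

\begin{theorem}\label{thm:stat}
If $\delta\ge C_2\sigma\sqrt{\log n}$, a test that searches all permutations has risk tending to $0$. If $\delta\le\frac12\sigma\sqrt{\log K}$, every test has risk at least $1-o(1)$.
\end{theorem}

An instance of the closest vector problem consists of an integer matrix $F$ of full column rank, an integer vector $b$ and a positive integer $h$. Let $N$ be its length in bits, and let $\mathrm{dist}=\min_z\|Fz-b\|_2$, where $z$ runs over integer vectors. The problem $\mathrm{CVP}(c)$ is to distinguish $\mathrm{dist}\le h$ from $\mathrm{dist}>N^ch$.

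\begin{assumption}
For no constant $c$ can $\mathrm{CVP}(c)$ be solved with bounded error by a randomized quasi-polynomial algorithm.
\end{assumption}

This is a worst-case assumption of the kind used in lattice cryptography. Its failure would give a quasi-polynomial attack on the learning with errors problem (Regev, 2009) with small noise and a sufficiently large polynomial modulus. The reductions in the next theorem are unconditional.

\begin{theorem}\label{thm:hard}
Suppose that $m\le K^{O(1)}$, that $m,\rho,\delta$ are rational and computable in time $K^{O(1)}$, and that $\delta\le\rho/20$. Suppose that a test has risk at most $1/4$ for all large $K$.

(i) Graph isomorphism can be solved with bounded error in randomized polynomial time with one call to the test.

(ii) If also $\delta\le K^{1-\eta}\sigma$ for a fixed $\eta\in(0,1)$ and all large $K$, the same holds for $\mathrm{CVP}(c)$, where $c$ depends only on $\eta$. Under Assumption 3, the test therefore does not run in quasi-polynomial time.
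\end{theorem}

The matrices in the proof have distinct rows and entries in $[0.25\rho,0.7\rho]$, so the hardness does not come from degenerate models. Under the conditions of Theorem \ref{thm:hard} on $m,\rho,\delta$, problem \eqref{eq:problem} has three regimes. It is statistically impossible below the order $\sigma\sqrt{\log K}$. From there to $K^{1-\eta}\sigma$, it is solvable but as hard as a lattice problem. Above $C_1K\sigma\log^4n$, it is equivalent to graph isomorphism under randomized polynomial-time reductions. Substituting $\sigma=1/m$ in Theorems \ref{thm:test}--\ref{thm:hard} gives the dense case.

\begin{corollary}
Let the labels be given, and let $\rho=1$, $\delta=1/20$, $m=\lceil K^a\rceil$ and $n=Km$, for a fixed rational $a>0$. Exhaustive search has risk tending to $0$ for every $a$. If $a>1$, so does the quasi-polynomial test \eqref{eq:rule}. If $a<1$ and Assumption 3 holds, no quasi-polynomial test has risk at most $1/4$ for all large $K$.
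\end{corollary}

\section{EXTENSION}\label{extend}

In the degree-corrected model of Karrer \& Newman (2011), the number of edges between nodes $i<j$ is Poisson with mean $\theta_i\theta_jB_{g(i)g(j)}$, and the number of loops at $i$ is Poisson with mean $\theta_i^2B_{g(i)g(i)}/2$. These counts are independent. To identify $B$, we require the nonnegative parameters $\theta_i$ to average to one within each community. We again consider \eqref{eq:problem}, now with $\theta_x$ and $\theta_y$ unknown and unrelated.

Let $n_u$ be the size of community $u$. The total count in block $\{u,v\}$ is Poisson with mean $e_{uv}B_{uv}$, where $e_{uv}=n_un_v$ for $u\ne v$ and $e_{uu}=n_u^2/2$. Independently assign each edge of the block to one of six groups, with probability $M/e_{uv}$ for each group, and discard it otherwise. Use the group sizes divided by $M$ in place of the edge densities.

\begin{theorem}\label{thm:dc}
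With this modification of the test, Theorems \ref{thm:test} and \ref{thm:hard} hold for the Poisson degree-corrected model under the same assumptions, with no further condition on $\theta_x$ and $\theta_y$.
\end{theorem}

\section{DISCUSSION}\label{discuss}

In this article, we have shown that, once the communities are recovered, a change in the probability matrix can be separated from a change in the memberships by one exact isomorphism computation. The price of avoiding exhaustive search is a factor of about $K$ in the detectable deviation, the square root of the number of parameters. Under Assumption 3, no smaller power of $K$ suffices.

Three limitations remain. First, the result is sharp in the exponent only. We have not optimized the constants or the logarithms, and they are too large for networks of moderate size. Second, the test needs exact recovery of the partitions. Third, Theorem \ref{thm:round} uses the independence of the noise and the equality of its laws at matched entries. It would be of interest to know how many wrong labels, and how much dependence between the two networks, can be allowed at the same separation.

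\section{APPENDIX}

We begin with three standard facts. The first is a consequence of the martingale Bernstein inequality of Freedman (1975).

\begin{lemma}\label{lem:bern}
Let $\xi_1,\ldots,\xi_k$ be independent, each with values in an interval of length $b$, and let $\sum_j\Var\xi_j\le v$. If $f$ is $1$-Lipschitz in the $\ell_1$ norm, then
\[
\bbP\bigl\{|f(\xi)-\bbE f(\xi)|>\sqrt{2vt}+2bt/3\bigr\}\le2e^{-t}.
\]
\end{lemma}

Indeed, given the past, the $j$th Doob martingale difference is a centered $1$-Lipschitz function of $\xi_j$. It is thus bounded by $b$ and has conditional variance at most $\Var\xi_j$.

\begin{lemma}\label{lem:iso}
The map $\Iso$ is $1$-Lipschitz in both the $\ell_2$ and the $\ell_\infty$ norm. If $q_r\ge q_{r+1}$, then $\Iso(q)_r=\Iso(q)_{r+1}$.
\end{lemma}

\begin{proof}
The $\ell_2$ bound holds for every projection onto a closed convex set. The $\ell_\infty$ bound follows from the formula $\Iso(q)_r=\max_{i\le r}\min_{j\ge r}(q_i+\cdots+q_j)/(j-i+1)$ (Robertson et al., 1988). If $\Iso(q)_r<\Iso(q)_{r+1}$, we may slightly raise the first value or lower the second. Optimality then gives $q_r\le\Iso(q)_r<\Iso(q)_{r+1}\le q_{r+1}$.
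\end{proof}

\begin{lemma}\label{lem:poin}
Let $\zeta_j=\xi_j+\xi_j'$ for $j\in[K]$, where all summands are independent, $|\xi_j|\le1/3$, and $\xi_j'$ is uniform on $[-2/3,2/3]$. Then $\Var f(\zeta)\le\frac12\bbE\|\nabla f(\zeta)\|_2^2$ for every Lipschitz function $f$ on $[-1,1]^K$.
\end{lemma}

\begin{proof}
By the Efron--Stein inequality, it suffices to treat $K=1$. For $u\ge0$, the density of $\zeta$ is $\varphi(u)=\frac34\bbP\{\xi\ge u-2/3\}$, which is nonincreasing. By the Cauchy--Schwarz inequality,
\[
\int_0^1(f(u)-f(0))^2\varphi(u)\,du\le\int_0^1f'(v)^2\int_v^1u\varphi(u)\,du\,dv\le\frac12\int_0^1f'(v)^2\varphi(v)\,dv .
\]
The same argument applies on $[-1,0]$, and $\Var f(\zeta)\le\bbE(f(\zeta)-f(0))^2$.
\end{proof}

We also use that sorting is $1$-Lipschitz in every $\ell_p$ norm, that $[\,\cdot\,]_{c,p}$ is convex and $1$-Lipschitz in $\ell_p$, and that
\begin{equation}\label{eq:tri}
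[a+a']_{c+c',p}\le[a]_{c,p}+[a']_{c',p},\qquad\|a\|_\infty\le c+[a]_{c,p}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:round}}

The key property of Step 2 is that the Jacobian of $\Phi$ has a small Frobenius norm.

\begin{lemma}\label{lem:col}
Fix $z_1,\ldots,z_{2K}$. Let $Q=b+[-1,1]^K$ be a cube containing a rearrangement of some $z_w$. On such cubes, $\Phi$ does not depend on how ties are ranked, and it commutes with permutations of the coordinates. Moreover, for $a,a'\in Q$:

(a) $\|\Phi(a)-b\|_\infty\le\lambda(K+1)$;

(b) $\|\Phi(a)-\Phi(a')\|_\infty\le\lambda-2$;

(c) $\Phi$ is Lipschitz on $Q$, and $\sum_{j=1}^K\|\partial_j\Phi\|_2^2\le36(L+1)^2\Lambda^2$ almost everywhere on $Q$.
\end{lemma}

\begin{proof}
Let $a\in Q$ and $y=a\up$. We omit the argument $y$ where possible. Some $z_w$ satisfies $\|y-z_w\|_\infty\le2$, so $\min_wh_w=0$. The denominator of $p_{lw}$ is therefore at least one, and $h_w/r_l\le-\log p_{lw}$. The entropy of a distribution on $2K$ points is at most $\Lambda$, so
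\begin{equation}\label{eq:gibbs}
\sum_wp_{lw}h_w\le r_l\Lambda .
\end{equation}
The vector $D_l$ is an average, with weights $p_{lw}$, of points in the cubes $z_w+[-4l,4l]^K$. Convexity, \eqref{eq:tri} and \eqref{eq:gibbs} give
\begin{equation}\label{eq:acc}
[D_l-y]_{4l+2,2}\le r_l\Lambda .
\end{equation}
Since $r_L=1$, we obtain $\|D_L-y\|_\infty\le\beta:=4L+2+\Lambda$. Note that $\lambda=2\beta+4$.

If $y_{r+1}-y_r\le4$, then $(D_L)_{r+1}-(D_L)_r\le\lambda$, and Lemma \ref{lem:iso} gives $T(y)_r=T(y)_{r+1}$. As $y$ is sorted, it follows that
\begin{equation}\label{eq:flat}
|y_r-y_{r'}|\le4\quad\text{implies}\quad T(y)_r=T(y)_{r'} .
\end{equation}
In particular, ties do not matter, and $\Phi$ commutes with permutations.

Since $\Iso(y)=y$, Lemma \ref{lem:iso} gives $\|T(y)-y\|_\infty\le\beta+\lambda K$. This proves (a). For (b), let $y'=(a')\up$, and let coordinate $i$ have rank $r$ in $a$ and rank $r'$ in $a'$. Then $|y_r-y_{r'}|\le|a_i-a_i'|+|y'_{r'}-y_{r'}|\le4$. By \eqref{eq:flat} and Lemma \ref{lem:iso},
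\[
|\Phi(a)_i-\Phi(a')_i|=|T(y)_{r'}-T(y')_{r'}|\le\|D_L(y)-D_L(y')\|_\infty\le2\beta+2=\lambda-2 .
\]

For (c), put $c_{0w}=z_w-y$ and $c_{lw}=\Pi_{lw}(D_{l-1})-D_{l-1}$ for $l\ge1$. By \eqref{eq:tri} and \eqref{eq:acc}, for $l\ge1$,
\[
\|c_{lw}\|_2=[D_{l-1}-z_w]_{4l,2}\le[D_{l-1}-y]_{4l-2,2}+h_w\le2r_l\Lambda+h_w .
\]
For $l=0$, we have $\|c_{0w}\|_2\le2\sqrt K+h_w\le2r_0\Lambda+h_w$. Hence, by \eqref{eq:gibbs},
\begin{equation}\label{eq:corr}
\sum_wp_{lw}\|c_{lw}\|_2\le3r_l\Lambda\qquad(0\le l\le L).
\end{equation}
Because the weights sum to one,
\begin{align*}
D_l(y')-D_l(y)={}&\sum_wp_{lw}(y')\bigl\{\Pi_{lw}(D_{l-1}(y'))-\Pi_{lw}(D_{l-1}(y))\bigr\}\\
&+\sum_w\{p_{lw}(y')-p_{lw}(y)\}\,c_{lw}(y),
\end{align*}
where the first sum is absent for $l=0$. Projections are $1$-Lipschitz, so induction on $l$ yields
\begin{equation}\label{eq:diff}
\|T(y')-T(y)\|_2\le\sum_{l=0}^L\sum_w|p_{lw}(y')-p_{lw}(y)|\,\|c_{lw}(y)\|_2 .
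\end{equation}

Each $h_w$ is $1$-Lipschitz. Thus $p_{lw}$ is Lipschitz and, almost everywhere,
\[
\|\nabla p_{lw}\|_2=\frac{p_{lw}}{r_l}\Bigl\|\nabla h_w-\sum_{w'}p_{lw'}\nabla h_{w'}\Bigr\|_2\le\frac{2p_{lw}}{r_l}.
\]
The cube $Q$ is a finite union of closed convex pieces, on each of which sorting is a fixed permutation. By \eqref{eq:diff}, $\Phi$ is Lipschitz on each piece, and hence on $Q$. Almost every $a$ has distinct coordinates. At almost every such $a$, we let $a'$ tend to $a$ along each coordinate direction in \eqref{eq:diff}. Minkowski's inequality and \eqref{eq:corr} then give
\[
\Bigl(\sum_j\|\partial_j\Phi(a)\|_2^2\Bigr)^{1/2}\le\sum_{l=0}^L\sum_w\|\nabla p_{lw}\|_2\,\|c_{lw}\|_2\le6(L+1)\Lambda .\qedhere
\]
\end{proof}

We now prove the theorem in four parts.

\medskip\noindent\emph{Part 1: the variance after Step 2.}
With probability at least $1-12/n$, all $6K^2$ input entries are within $\nu$ of their true values. Condition on this event. The entries remain independent, and their laws still depend only on the true values. Condition also on $A^{x,0}$ and $A^{y,0}$, which fixes $\Phi$.

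Let $b$ be a column of $B_s/(3\nu)$. The corresponding columns of all three matrices $A^{s,k}$ lie in $b+[-1,1]^K$, so Lemma \ref{lem:col} applies to this cube. Lemmas \ref{lem:poin} and \ref{lem:col}(c) give, for every column $v$ and $k=1,2$,
\[
\sum_u\Var U^{s,k}_{uv}\le V:=18(L+1)^2\Lambda^2 .
\]
For $i=(s,u)$, let $v_i=\sum_v\Var U^{s,2}_{uv}$. Summing over the $2K$ columns, we get
\begin{equation}\label{eq:var}
\sum_{i\in\mathcal I}v_i\le2KV .
\end{equation}
The rows $R_i$ and $S_i$ are independent and identically distributed. The entries of each are independent, since they come from different columns. By Lemma \ref{lem:col}(b), each entry takes values in an interval of length at most $\lambda$. In particular, $H(i,i)=0$.

\medskip\noindent\emph{Part 2: concentration.}
Given all the rows $S_k$, the variable $H(k,i)$ is a $1$-Lipschitz function of $R_i$ in $\ell_1$. Write $\bar H(k,i)$ for its conditional mean. By Lemma \ref{lem:bern}, with probability at least $1-2e^{-t}$,
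\begin{equation}\label{eq:H}
|H(k,i)-\bar H(k,i)|\le\sqrt{2v_it}+2\lambda t/3 .
\end{equation}
Next, $\|R_i-S_i\|_2^2$ is a sum of independent variables in $[0,\lambda^2]$. It has mean $2v_i$ and variance at most $2\lambda^2v_i$. Since $2\lambda\sqrt{v_it}\le v_i+\lambda^2t$, Lemma \ref{lem:bern} gives, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:s}
v_i-2\lambda^2t\le\|R_i-S_i\|_2^2\le3v_i+2\lambda^2t .
\end{equation}
These inequalities hold for all $i$ and $k$ except with probability $(8K^2+4K)n^{-3}\le10/n$. Assume from now on that they do.

\medskip\noindent\emph{Part 3: proof of (ii).}
Let $i=(x,u)$ and $j=(y,\pi(u))$. Since $\Phi$ commutes with permutations, $R_i$ and $R_j$ have the same law after the coordinates are permuted by $\pi$. Thus $v_i=v_j$, and $\bar H(k,i)=\bar H(k,j)$ for all $k$. By \eqref{eq:H} and \eqref{eq:s},
\[
\omega(i,j)\le2\sqrt{2v_it}+\tfrac43\lambda t\le2\sqrt{2t}\,\|R_i-S_i\|_2+\tfrac{16}3\lambda t\le\kappa_i .
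\]
In the same way, $\omega(i,j)\le\kappa_j$. Hence $i$ and $j$ belong to the same component.

After its coordinates are permuted by $\pi$, column $\pi(v)$ of $A^{y,2}$ lies in the same cube as column $v$ of $A^{x,2}$. Lemma \ref{lem:col}(b) gives $|U^{x,2}_{uv}-U^{y,2}_{\pi(u)\pi(v)}|\le\lambda$. No cut in Step 4 can separate these two entries, so they have the same color.

\medskip\noindent\emph{Part 4: proof of (i).}
Let $W=\sum_i\kappa_i$. We have $\lambda\le C\log n$ and $V\le C\log^4n$. By \eqref{eq:var}, \eqref{eq:s} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W}
W\le3\sqrt t\,\sqrt{2K(6KV+4K\lambda^2t)}+12K\lambda t\le CK\log^{5/2}n .
\end{equation}
The function $\omega$ satisfies the triangle inequality. Since $H(i,i)=0$, \eqref{eq:tri} also gives
\begin{equation}\label{eq:dom}
[R_i\up-R_j\up]_{2\lambda,1}\le H(i,i)+H(i,j)\le\omega(i,j)\qquad\text{for all }i,j .
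\end{equation}

Fix a component and a rooted spanning tree of it. The $\omega$-length of a tree edge is at most $\kappa_i$, where $i$ is its child endpoint. The tree therefore has length at most $W$. Walk around it, using each edge twice, and repeat the last vertex as needed. This gives a sequence $i_0,\ldots,i_{2^J}$, with $J=\lceil\log_2(4K)\rceil$, that visits the whole component and has $\omega$-length at most $2W$.

We use dyadic chaining, as in the Rademacher--Menshov inequality. For $0\le l\le J$ and $r\in[K]$, put
\[
E_l(r)=\sum_{0\le k<2^{J-l}}\Bigl(\bigl|R\up_{i_{(k+1)2^l}}(r)-R\up_{i_{k2^l}}(r)\bigr|-2\lambda\Bigr)_+ .
\]
By \eqref{eq:dom} and the triangle inequality for $\omega$, we have $\sum_rE_l(r)\le2W$ for each $l$. Every position in the sequence is reached from position $0$ by at most one dyadic step of each length $2^l$. Hence every $i$ in the component satisfies
\[
|R_i\up(r)-R_{i_0}\up(r)|\le2\lambda(J+1)+\sum_{l=0}^JE_l(r).
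\]
Summing over $r$, we find that all entries of all rows in the component lie in $K$ intervals of total length at most $4(J+1)(\lambda K+W)$.

The closed $\lambda/2$-neighborhood of the values of one color is an interval. It is covered by these $K$ intervals, each enlarged by $\lambda/2$ on both sides. The values of one color therefore differ by at most $4(J+1)(\lambda K+W)+\lambda K$. By Lemma \ref{lem:col}(a) and \eqref{eq:W}, the corresponding true entries differ by at most
\[
3\nu\bigl\{4(J+1)(\lambda K+W)+\lambda K+2\lambda(K+1)\bigr\}\le C\nu K\log^{7/2}n .
\]
This proves (i).

Finally, Steps 1--4 use polynomially many arithmetic operations, comparisons, exponentials and square roots, and finite precision suffices. For $k=0$, the uniform variables can be rounded toward zero, since only their bound was used. For $k=1,2$, the Lipschitz bound of Lemma \ref{lem:col}(c) lets us compute $U^{s,k}$, $\omega$ and $\kappa$ to any inverse polynomial accuracy. Part 3 has slack to absorb these errors ($\lambda-2$ against $\lambda$, and $16/3$ against $6$), and in Part 4 they only affect the constant.\hfill$\square$

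\subsection{Proof of Theorem \ref{thm:test}}

Except with probability $\epsilon_n$, the test coincides with the one that uses the true partitions, so we analyze the latter. Every block has at least $6M$ node pairs, and $M\ge m^2/32$. The variables $M\widehat B^{s,k}_{uv}$ are independent and binomial with parameters $M$ and $B^s_{uv}$. Lemma \ref{lem:bern} gives $\bbP\{|\widehat B^{s,k}_{uv}-B^s_{uv}|>\nu\}\le2n^{-3}$, so Theorem \ref{thm:round} applies. Since $m^2\rho\ge\log n$, we have $\nu\le C\sigma\sqrt{\log n}$.

Theorem \ref{thm:round}(ii) gives the bound under $H_0$. On the event in Theorem \ref{thm:round}(i), acceptance implies $d(B_x,B_y)\le C\nu K\log^{7/2}n<C_1K\sigma\log^4n$, for $C_1$ large enough. This gives the power.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:stat}}

With probability at least $1-4/n$, we have $|d(\widehat B^{x,0},\widehat B^{y,0})-d(B_x,B_y)|\le2\nu$. Rejecting when $d(\widehat B^{x,0},\widehat B^{y,0})>2\nu$ therefore has vanishing risk if $\delta>4\nu$.

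For the converse, fix the labels. Let $B$ have diagonal entries $\rho/2$ and other entries $q=\rho/4$. Under $H_0$, take $B_x=B_y=B$. Under $H_1$, add $\delta$ to $B_y$ at a uniformly chosen pair $\{u,v\}$ with $u\ne v$. This is allowed because $\delta\le\rho/2$, and it gives $d(B_x,B_y)=\delta$. The chi-squared divergence of the mixture from the null law is
\[
\binom K2^{-1}\Bigl\{\Bigl(1+\frac{\delta^2}{q(1-q)}\Bigr)^{m^2}-1\Bigr\}\le\binom K2^{-1}\exp\Bigl(\frac{16\delta^2}{3\sigma^2}\Bigr)\le\binom K2^{-1}K^{4/3}\to0 .
\]
Hence every test has risk at least $1-o(1)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:hard}}

Both reductions construct symmetric matrices $Z_x,Z_y$ with entries in $[0,9]$ and put $B^s_{uv}=\rho(5+Z^s_{uv})/20$. They then sample two networks with communities of size $m$ and run the test. This takes polynomial time, up to a negligible sampling error. Instances of bounded size are solved directly.

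For (i), given two graphs on $K$ vertices, let $Z_s$ be three times the adjacency matrix plus nine times the identity. Then $d(B_x,B_y)$ is $0$ if the graphs are isomorphic and $3\rho/20\ge\delta$ otherwise.

For (ii), we encode linear equations by permutations, following the idea of Cai et al. (1992). The sampling noise hides the small remaining discrepancy, a device known in cryptography as noise flooding.

\medskip\noindent\emph{Part 1: one equation.}
Consider an instance $(F,b,h)$ of large length $N$. If $\|Fz-b\|_2\le h$, Cramer's rule gives $\|z\|_\infty<2^{N'}$ for a fixed polynomial $N'$ in $N$. Introduce integer unknowns $z_{jl}$ and $y_{il}$, and consider the system
\[
\sum_jF_{ij}\sum_{0\le l<N'}2^lz_{jl}-\sum_{0\le l\le\log_2h}2^ly_{il}=b_i\qquad\text{for every row }i .
\]
If $\mathrm{dist}\le h$, signed binary expansions give a solution with entries in $\{-1,0,1\}$. Conversely, a solution with entries bounded by $G$ gives $\mathrm{dist}\le2NGh$.

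Choose an integer $P$, of polynomial length, that exceeds the absolute residual of every equation whenever the unknowns are bounded by $2^N$. Add the equations with weights $1,P,P^2,\ldots$. For such unknowns the combined equation is equivalent to the system, because the first nonzero residual would have to be divisible by $P$. We have obtained, in polynomial time, an equation
\begin{equation}\label{eq:one}
a_1e_1+\cdots+a_ke_k=a_0,\qquad2\le k\le S,\quad|a_i|\le2^S,\quad S=N^{C_0},
\end{equation}
where $C_0\ge1$ is an integer. It has a solution in $\{-1,0,1\}^k$ if $\mathrm{dist}\le h$. If it has an integer solution bounded by $G\le2^N$, then $\mathrm{dist}\le2NGh$.

\medskip\noindent\emph{Part 2: the matrices.}
Let $c_0=\lceil5/\eta\rceil$, and find a prime $p\in[S^{c_0},2S^{c_0}]$. Put
\[
q=p-1,\qquad G=pq/2,\qquad J=3S,\qquad K=27S^3p .
\]
For large $N$, we have $p>J$ and $G\le2^N$. The communities consist of the following disjoint classes:
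\begin{itemize}
\item a single element $o$;
\item a copy $P_i$ of $\bbZ_p$ for each $i\in[k]$;
\item a copy $Q_{i\ell}$ of $\bbZ_{q\ell}$ and a copy $E_{i\ell}$ of $\bbZ_\ell^2$ for each $i\in[k]$ and $\ell\in[J]$;
\item a nonempty padding class.
\end{itemize}
In addition, there is one anchor for each class, and one extra anchor. The classes $Q_{i\ell}$ and $E_{i\ell}$ have at most $2SpJ^2$ elements in total, and the remaining non-padding elements number fewer than $SpJ^2$. The padding can thus be chosen to make the total $3SpJ^2=K$.

The matrices have diagonal entries $9$. Arrange the anchors in a path starting at the extra anchor, and give its edges the value $7$. Give the value $5$ to each pair formed by an anchor and a member of its class. Give the value $3$ to the following pairs, which we call links:
\begin{itemize}
\item $\beta\in Q_{i1}$ and $\beta'\in Q_{i\ell}$, for $\ell\ge2$, if $\beta\equiv\beta'\pmod q$;
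\item $\beta\in Q_{i\ell}$ and $(f,e)\in E_{i\ell}$, if $e\equiv\beta\pmod\ell$;
\item $(f,e)\in E_{i\ell}$ and $(f',e')\in E_{i+1,\ell}$, if $f'\equiv f+a_ie\pmod\ell$;
\item $o$ and $(f,e)\in E_{1\ell}$, if $f\equiv0\pmod\ell$;
\item $o$ and $(f,e)\in E_{k\ell}$, if $f+a_ke\equiv\tau\pmod\ell$, where $\tau=0$ in $Z_x$ and $\tau=a_0$ in $Z_y$.
\end{itemize}
The numbers $p$ and $q\ell$ are coprime. For $\alpha\in P_i$ and $\beta\in Q_{i\ell}$, let $\langle\alpha,\beta\rangle$ be an integer of least absolute value that is congruent to $\alpha$ modulo $p$ and to $\beta$ modulo $q\ell$. Give this pair the value
\begin{equation}\label{eq:tent}
\frac{20\delta}\rho\Bigl(1-\frac{|\langle\alpha,\beta\rangle|}G\Bigr)_+\in[0,1].
\end{equation}
All other entries are $0$.

\medskip\noindent\emph{Part 3: far instances satisfy $H_1$.}
Suppose that a permutation $\pi$ has $|B^x_{uv}-B^y_{\pi(u)\pi(v)}|<\delta$ for all $u,v$. It changes each entry of $Z_x$ by less than $1$, so it preserves the values $3$, $5$ and $7$. It therefore maps the anchor path to itself. The extra anchor is the only anchor without an entry $5$, so all anchors are fixed. Hence $\pi$ preserves every class.

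The zero elements of $P_i$ and $Q_{i\ell}$ attain the maximum in \eqref{eq:tent}. Their images $\alpha_i$ and $\beta_{i\ell}$ must have a positive value, so $e_{i\ell}=\langle\alpha_i,\beta_{i\ell}\rangle$ satisfies $|e_{i\ell}|<G$. In $Z_x$, the zero elements satisfy all five link rules. Their images thus satisfy these rules in $Z_y$.

The first rule gives $e_{i\ell}\equiv e_{i1}\pmod q$, and both numbers are congruent to $\alpha_i$ modulo $p$. Since $|e_{i\ell}-e_{i1}|<pq$, they have a common value $e_i$. Let $f_{i\ell}$ be the first coordinate of the image of the zero of $E_{i\ell}$. The other four rules give, modulo $\ell$,
\[
f_{1\ell}\equiv0,\qquad f_{i+1,\ell}\equiv f_{i\ell}+a_ie_i,\qquad f_{k\ell}+a_ke_k\equiv a_0 .
\]
Thus $\sum_ia_ie_i-a_0$ is divisible by $\operatorname{lcm}(1,\ldots,J)$, which is at least $2^J$ for $J\ge7$ (Nair, 1982). Its absolute value is at most $(SG+1)2^S<2^J$, so it is zero. Hence \eqref{eq:one} has a solution bounded by $G$, and
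\[
\mathrm{dist}\le2NGh\le N^ch,\qquad c=2c_0C_0+3 .
\]
Consequently, $\mathrm{dist}>N^ch$ implies $d(B_x,B_y)\ge\delta$, and the test rejects with probability at least $3/4$.

\medskip\noindent\emph{Part 4: close instances are indistinguishable from $H_0$.}
Suppose that $e\in\{-1,0,1\}^k$ solves \eqref{eq:one}. Let $\pi$ translate $P_i$ and $Q_{i\ell}$ by $e_i$, translate $E_{i\ell}$ by $(\sum_{j<i}a_je_j,\,e_i)$, and fix everything else. It maps the links of $Z_x$ onto those of $Z_y$. Define $B'$ by $B'_{\pi(u)\pi(v)}=B^x_{uv}$. The pair $(B_x,B')$ satisfies $H_0$.

The matrices $B'$ and $B_y$ differ only on the $kJ$ sets $P_i\times Q_{i\ell}$. On each, $\pi$ shifts $\langle\alpha,\beta\rangle$ by $e_i$ modulo $pq\ell$. At most $2G$ entries of the set change, each by at most $\delta/G$. For $b,b'\in[0.25\rho,0.7\rho]$, the Kullback--Leibler divergence between the two Bernoulli laws is at most $(b-b')^2/\{b'(1-b')\}\le14(b-b')^2/\rho$. The divergence between the networks generated from $B_y$ and from $B'$ is therefore at most
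\[
\frac{14m^2}\rho\cdot kJ\cdot\frac{2\delta^2}G\le\frac{CS^2K^{2-2\eta}}{p^2}\le CS^8K^{-2\eta}\le CS^{-2}.
\]
By Pinsker's inequality, the test accepts with probability at least $3/4-o(1)$. Since $K$ and $n$ are polynomial in $N$, this proves (ii).\hfill$\square$

\subsection{Proof of Theorem \ref{thm:dc}}

We have $e_{uv}\ge m^2/2\ge6M$, so the assignment of edges is well defined. By Poisson thinning, the group sizes are independent Poisson variables with means $MB^s_{uv}$, whatever $\theta_x$ and $\theta_y$ are. The bound of Lemma \ref{lem:bern} passes from binomial variables to their Poisson limits, so the proof of Theorem \ref{thm:test} applies with the same $\nu$.

For Theorem \ref{thm:hard}, take all $\theta_i=1$. The divergence between Poisson laws with means $b,b'\ge\rho/4$ is at most $(b-b')^2/b'\le4(b-b')^2/\rho$. The rest of the proof is unchanged.\hfill$\square$

\end{document}
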